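# Exact Hierarchies in Deterministic Annealing: Successive Refinement under β-Divergences and Multi-Resolution Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic annealing assigns an optimal soft partition of the data space to every temperature. Tree-structured learning architectures instead build fine partitions by subdividing coarse ones. We ask when this can be done with no loss of optimality, and answer the question for the β-divergences on nonnegative data of any dimension. Degenerate data distributions aside, an exact hierarchy exists if and only if $-1\le\beta\le 1/2$. The Itakura–Saito divergence therefore admits one, and the generalized Kullback–Leibler divergence does not. We then determine all densities whose annealing path is an exact hierarchy. They exist precisely for $-1\le\beta\le0$, and they are coarse-to-fine cascades of Tweedie distributions. Their optimal association probabilities depend on the data only through weighted sums over nested blocks of coordinates. In this sense, an exact tree structure forces a multi-resolution representation of the data space.

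## I. Introduction

Progressive learning methods reuse a coarse model when they construct a finer one. In deterministic annealing [1], the models are soft partitions that trade distortion against information at a decreasing temperature. Mavridis and Baras [2] combine this process with a Bregman divergence as the dissimilarity measure, a tree constraint on the partitions, and a multi-resolution representation of the input. The tree reduces the computational cost, while the divergence and the resolutions are left to the designer.

In this work we study how these three ingredients constrain one another. *For which divergences can the tree constraint cost nothing, and which resolutions must the tree then use?*

A hierarchy of soft partitions costs nothing exactly when the optimal solutions at different temperatures form a Markov chain. This is the successive refinement condition of Koshelev [3] and of Equitz and Cover [4]; see [5] for abstract alphabets. It holds for Gaussian sources under squared error, Laplacian sources under absolute error, and finite sources under Hamming distortion [4] or logarithmic loss [6]. It can fail for Gaussian mixtures [7], although under squared error the loss is at most half a bit [8].

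For other Bregman divergences, the closest work concerns the solution at a given temperature. Buzo, Kuhlmann and Rivera [9] solved the scalar gamma source under the Itakura–Saito divergence. Refinability of that source follows easily from their multiplicative test channel. Discreteness of optimal codebooks was studied in [10], [11], following Rose [12], and the first phase transition under β-divergences was recently analyzed in [13]. To our knowledge, neither the β-divergences that admit a refinable source nor the sources themselves have been characterized.

We obtain two characterizations, both valid in every dimension.

1. A nondegenerate refinable source exists if and only if $\beta\in[-1,1/2]$. Outside this window, refinability fails even if it is required only at low temperatures (Theorem 5).
2. A source with a density is refinable at all temperatures if and only if $\beta\in[-1,0]$ and the source is a Tweedie cascade (Theorems 6 and 7). For the Itakura–Saito divergence, these are independent gamma masses divided recursively in Dirichlet proportions.

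The proofs show that the increments of an exact hierarchy are infinitely divisible. This forces the low-temperature clusters to be Tweedie distributions. The left half of the window then comes from Bosch and Simon's proof of Bondesson's conjecture on stable densities [14], and the right half from the reality of the zeros of a Wright function. The blocks of coordinates come from a correlation inequality.

Section II formulates the problem, and Section III derives the structure of exact hierarchies. Section IV characterizes the divergences and Section V the sources. Section VI gives examples, and Section VII concludes.

## II. Deterministic Annealing with β-Divergences

### A. The Divergences and Their Exponential Families

Fix $\beta\in\mathbb R$ and a dimension $n$, and let $S^\circ=(0,\infty)^n$. The data space is $S=S^\circ$ if $\beta\le0$, and $S=[0,\infty)^n$ if $\beta>0$. Up to a constant factor, the β-divergence is
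$$d(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad \phi(x)=\sum_i\varphi(x_i),$$
where
$$\varphi(x)=\begin{cases}-x^\beta/\beta,&\beta<1,\ \beta\ne0,\\ -1-\log x,&\beta=0\ \text{(Itakura–Saito)},\\ x\log x-x,&\beta=1\ \text{(Kullback–Leibler)},\\ x^\beta/\beta,&\beta>1.\end{cases}$$
For $x\in S$, we extend $d(x,\cdot)$ continuously to a map $[0,\infty]^n\to[0,\infty]$. It vanishes only at $x$.

Let $t>0$ denote the inverse temperature, which is $(1-\lambda)/\lambda$ in [2]. Put $E_t(x,y)=e^{t\phi(x)-td(x,y)}$. A codevector $y\in S^\circ$ has the natural coordinate $v=-t\nabla\phi(y)$, and we write $y=y_t(v)$. The range $D$ of $v$ is $(0,\infty)^n$, $\mathbb R^n$ or $(-\infty,0)^n$ for $\beta<1$, $\beta=1$ or $\beta>1$, respectively. In this coordinate,
$$E_t(x,y)=\frac{e^{-\langle v,x\rangle}}{G_t(v)},\qquad G_t(v)=\prod_i g_t(v_i),\qquad -\nabla\log G_t=y_t. \tag{1}$$
For $\beta=1$ we have $g_t(v)=\exp(te^{-v/t})$. For $\beta<1$, set $\alpha=\beta/(\beta-1)<1$. Then $y_t(v)=(v/t)^{\alpha-1}$ coordinatewise, and
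$$g_t(v)=\exp\!\big(-t^{1-\alpha}v^\alpha/\alpha\big)\quad(\alpha\ne0),\qquad g_t(v)=(v/t)^{-t}\quad(\alpha=0). \tag{2}$$

For $\beta<1$ and $\kappa>0$, the function $g_t^\kappa$ is the Laplace transform of a measure $\nu_{\kappa,t}$ on $[0,\infty)$. This measure has a positive smooth density $f_{\kappa,t}$ on $(0,\infty)$, and it has an atom at $0$ exactly when $\beta>0$. With $\nu_t=\nu_{1,t}^{\otimes n}$, the probability measure
$$T_{t,y}(dx)=E_t(x,y)\,\nu_t(dx),\qquad y\in S,$$
is the product *Tweedie distribution* with mean $y$ and dispersion $1/t$ [15]. Its coordinates are exponentially tilted positive stable for $\beta<0$, gamma for $\beta=0$, and compound Poisson–gamma for $0<\beta<1$.

### B. The Optimal Soft Partition

Throughout, a *source* is the law $P$ of a random variable $X\in S$ satisfying:

- **(A1)** $\mathbb E|X|+\mathbb E|\phi(X)|<\infty$.
- **(A2)** No nonzero real-analytic function on $S^\circ$ vanishes at $P$-almost every point of $S^\circ$.

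Assumption (A2) holds whenever $P$ has a nonzero absolutely continuous part. For $n=1$, it holds whenever the support of $P$ has an accumulation point in $(0,\infty)$.

We use the mass-weighted form of annealing, which is the one implemented by the training rule of [2], with no bound on the number of codevectors:
$$\min_{P_{Y|X}}\ I(X;Y)+t\,\mathbb E\,d(X,Y),\qquad Y\in S. \tag{3}$$
We write $Y_t$ for a minimizer. Part (a) of the next lemma is classical [10], [16].

**Lemma 1.** *(a) Minimizers of (3) exist and satisfy $Y_t=\mathbb E[X|Y_t]$. They are the association probabilities*
$$P_{Y|X}(dy|x)=\frac{E_t(x,y)\,q(dy)}{Z(x)},\qquad Z(x)=\int E_t(x,y)\,q(dy), \tag{4}$$
*where $q$ is a probability measure on $S$ such that $Z>0$ $P$-a.e. and*
$$\int \frac{E_t(x,y)}{Z(x)}\,P(dx)\le1\qquad\text{for all }y\in S^\circ. \tag{5}$$
*The integral in (5) equals one for $q$-a.e. $y$, and $q$ is the law of $Y_t$.*

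*(b) The function $Z=Z_t$ does not depend on the minimizer, either $P$-a.e. or at any point of $S^\circ$. For $x\in S^\circ$ it is continuous in $t$, and*
$$Z_t(x)=\int_D e^{-\langle v,x\rangle}m_t(dv),$$
*where $m_t\neq0$ is $q|_{S^\circ}$, written in the coordinate $v$ and divided by $G_t(v)$.*

*(c) $Y_t\to X$ in probability as $t\to\infty$.*

*Proof.* See Appendix A. ∎

In natural coordinates, the optimality condition becomes
$$H_t(v):=\int \frac{e^{-\langle v,x\rangle}}{Z_t(x)}\,P(dx)\le G_t(v)\ \text{ on }D,\quad\text{with equality on }D\cap\operatorname{supp}m_t. \tag{6}$$

### C. Exact Hierarchies

A two-layer soft tree draws a parent $Y$ given $X$, and then a child $Y'$ given $(X,Y)$. The path to the child carries the information
$$I(X;Y,Y')=I(X;Y')+I(X;Y\mid Y').$$
Both layers attain the unconstrained optimum (3) precisely when $Y$ and $Y'$ are minimizers at their temperatures and the last term vanishes.

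**Definition 1 (Refinability).** A source is *refinable* on an open interval $J\subset(0,\infty)$ if, for all $s<t$ in $J$, there are minimizers $Y_s,Y_t$ such that $Y_s\to Y_t\to X$ is a Markov chain.

## III. The Structure of Exact Hierarchies

### A. Refinement as Convolution

In natural coordinates, every parent generates its children through the same measure of displacements. A temperature step can be subdivided indefinitely, so this measure is infinitely divisible.

**Lemma 2.** *Let $P$ be refinable on $J$, and let $s<t$ lie in $J$.*

*(a) On $S^\circ$, the ratio $k_{s,t}=Z_t/Z_s$ is the Laplace transform of a positive measure $m_{s,t}$ on $\mathbb R^n$, and $m_t=m_s*m_{s,t}$.*

*(b) The normalization of $e^{-\langle h,\mathbf 1\rangle}m_{s,t}(dh)$ is infinitely divisible with no Gaussian part. Write its Lévy measure as $e^{-\langle h,\mathbf 1\rangle}\Pi_{s,t}(dh)$. Then $\Pi_{s,t}$ is additive over adjacent intervals, is carried by $[0,\infty)^n$, and vanishes if $\beta>1$. Moreover,*
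$$\partial_i\partial_j\log k_{s,t}(x)=\int h_ih_j\,e^{-\langle h,x\rangle}\,\Pi_{s,t}(dh). \tag{7}$$

*(c) The measure $m_{s,t}$ is carried by a translate of the span of $\operatorname{supp}\Pi_{s,t}$. For each $h\in\operatorname{supp}\Pi_{s,t}$, we have $\operatorname{supp}m_t+h\subset\operatorname{supp}m_t$.*

*Proof.* See Appendix B. ∎

This already excludes the usual regime of annealing, in which there are finitely many effective codevectors.

**Corollary 2.1.** *Let $P(S^\circ)=1$. If the optimal codebook at $t$ has $K$ points with $2\le K<\infty$, then $P$ is not refinable on any neighborhood of $t$.*

*Proof.* Suppose it is, and take $s<t$ in the neighborhood. By Lemma 2(c), $\Pi_{s,t}=0$ and $m_{s,t}$ is concentrated at one point $\delta$. The conditional laws of $X$ given the coordinate $v$ at $s$ and the coordinate $v+\delta$ at $t$ then coincide. Their means agree, so $v/s=(v+\delta)/t$. This determines $v$, and hence $K=1$. ∎

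### B. Behavior at Low Temperatures

Let $P$ be refinable on $(t_0,\infty)$, where $t_0\ge0$. Define the nondecreasing family of subspaces
$$V_t=\operatorname{span}\bigcup_{t_0<s<t}\operatorname{supp}\Pi_{s,t}.$$
By Lemma 2(c), equality in (6) propagates along arithmetic progressions. A Blaschke argument fills the gaps between their terms. It replaces the accumulation-point argument of [12], which does not apply to a discrete codebook.

**Theorem 3.** *If $P$ is refinable on $(t_0,\infty)$, then $\beta<1$ and the following hold.*

*(a) For $t>t_0$ and $v\in D\cap\operatorname{supp}m_t$, we have $H_t=G_t$ on $(v+V_t)\cap D$.*

*(b) For all large $t$, we have $V_t=\mathbb R^n$ and $P/Z_t=\nu_t$. Thus the law of $X$ given $Y_t=y$ is $T_{t,y}$.*

*Proof.* See Appendix C. ∎

## IV. The Divergences That Admit an Exact Hierarchy

Theorem 3 reduces the existence question to one dimension. We must decide when a Tweedie distribution is a mixture, over the mean, of Tweedie distributions with a smaller dispersion. We use the convention $e^{-\infty\cdot0}=1$.

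**Lemma 4.** *Let $\beta<1$, $\kappa>0$ and $0<s<t$, and put $r=d\nu_{\kappa,s}/d\nu_{\kappa,t}$.*

*(a) If $\beta\in[-1,1/2]$, then $r(x)=\int e^{-hx}N_{\kappa,s,t}(dh)$ for a positive measure $N_{\kappa,s,t}$ on $[0,\infty]$, which charges $\infty$ only if $\beta>0$.*

*(b) Otherwise, $r=f_{\kappa,s}/f_{\kappa,t}$ is not convex on $(0,\infty)$.*

*Proof.* See Appendix D. ∎

**Theorem 5.** *In every dimension, the following are equivalent:*

1. *$-1\le\beta\le1/2$;*
2. *some source is refinable on $(0,\infty)$;*
3. *some source is refinable on a half-line $(t_0,\infty)$.*

*For such $\beta$, a source is refinable on some half-line if and only if $P=\int T_{\tau,y}\,q(dy)$ for some $\tau>0$ and some probability measure $q$ on $S$.*

*Proof.* Let $P$ be refinable on a half-line. By Theorem 3, $\beta<1$ and $P=Z_s\nu_s=Z_t\nu_t$ for large $s<t$. This is the stated mixture representation. It also gives
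$$k_{s,t}(x)=\prod_i \frac{f_{1,s}(x_i)}{f_{1,t}(x_i)},\qquad x\in S^\circ.$$
The left side is a Laplace transform, so it is convex. Lemma 4(b) now yields $\beta\in[-1,1/2]$.

Statement 1 implies statement 2 by Theorem 6 below, and statement 2 implies statement 3. Refinability of the mixtures is proved at the end of Appendix E. ∎

## V. Exact Hierarchies in Multiple Resolutions

### A. Tweedie Cascades

Let $\beta<1$ and $\mu\in S^\circ$. Define weights and block sums by
$$w_i=\mu_i^{\beta-1},\qquad x_B=\sum_{i\in B}w_ix_i,\qquad B\subset\{1,\dots,n\}.$$
A *resolution sequence* consists of families $\mathcal B_0,\dots,\mathcal B_L$, each made of disjoint nonempty blocks of coordinates, such that:

- $\mathcal B_0$ is empty, and $\mathcal B_L$ consists of all singletons;
- each block of $\mathcal B_{l-1}$ is a union of blocks of $\mathcal B_l$.

A family need not cover all coordinates. The data at resolution $l$ are $\pi_lx=(x_B)_{B\in\mathcal B_l}$.

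**Definition 2 (Cascade).** Fix $\mu$, a resolution sequence, and $0<\tau_1<\dots<\tau_L$. The associated *cascade* is the law of $X$ under which, for $l=1,\dots,L$, the conditional law of $\pi_lX$ given $\pi_{l-1}X$ is the same as under $T_{\tau_l,\mu}$.

The measures $T_{t,\mu}$, $t>0$, are mutually equivalent. The definition therefore specifies a unique law, which is equivalent to them. We set $\tau_0=0$ and $\tau_{L+1}=\infty$.

**Theorem 6.** *Let $\beta\in[-1,1/2]$. Every cascade is a source with mean $\mu$ and is refinable on $(0,\infty)$. More precisely, for all $t_1<\dots<t_k$ there is a Markov chain of minimizers*
$$Y_{t_1}\to\dots\to Y_{t_k}\to X.$$
*If $t_j\in[\tau_l,\tau_{l+1}]$, the association probabilities of $Y_{t_j}$ depend on $x$ only through $\pi_lx$.*

*Proof.* See Appendix E. ∎

### B. Necessity of the Multi-Resolution Structure

Definition 1 makes no reference to features or blocks of coordinates. Nevertheless, for strictly positive data the cascades are the only examples.

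**Theorem 7.** *Let $\beta\in\mathbb R$, and let $P$ be a source with $P(S^\circ)=1$, for instance a source with a density. Then $P$ is refinable on $(0,\infty)$ if and only if $\beta\in[-1,0]$ and $P$ is a cascade.*

*Proof.* See Appendix F. ∎

The main observation is that (7) makes $\log H_t-\log G_t$ supermodular. The maximizers of a supermodular function form a lattice [17], and by Theorem 3 they include a relatively open piece of a translate of $V_t$. A strict form of the lattice property forces $V_t$ to be spanned by vectors with disjoint supports.

## VI. Examples and Discussion

### A. Scalar Sources

For $n=1$, the cascades are the Tweedie distributions. The only densities refinable at all temperatures are thus the gamma densities for $\beta=0$, the inverse Gaussian densities for $\beta=-1$, and the exponentially tilted positive stable densities of index $\beta/(\beta-1)$ in between. At the endpoint $\beta=1/2$, a Poisson sum of independent, identically distributed exponential variables is refinable.

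### B. Haar Resolutions

Take $\beta=0$, $\mu=\mathbf 1$ and $n=2^{L-1}$. Let $\mathcal B_1,\dots,\mathcal B_L$ be the dyadic partitions, so that $\pi_lx$ is the Haar approximation of $x$. The total mass of the cascade is gamma with shape $n\tau_1$ and rate $\tau_1$. At level $l\ge2$, each mass is divided between two blocks of size $b=2^{L-l}$ in an independent $\mathrm{Beta}(b\tau_l,b\tau_l)$ proportion. Beta cascades of this form were used as traffic models in [18].

The order of the $\tau_l$ matters. For $n=2$, the same construction makes sense for arbitrary $\tau_1,\tau_2>0$, and gives
$$\operatorname{Cov}(X_1,X_2)=\frac{2+1/\tau_1}{2+1/\tau_2}-1.$$
A cascade with $n=2$ and mean $\mathbf 1$ either has independent coordinates or has this form with $\tau_1<\tau_2$. By Theorem 7, the constructed law is therefore refinable on $(0,\infty)$ if and only if $\tau_1\le\tau_2$.

### C. Scope of the Results

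Assumption (A2) cannot be dropped. One-hot data under the Kullback–Leibler divergence give logarithmic loss, which is refinable [6].

For $0<\beta\le1/2$, refinable sources must charge the boundary of $S$. In this range we characterize refinability at low temperatures, but do not claim that cascades are the only sources refinable at all temperatures. Our results also concern the global optima of (3), and do not quantify the loss of a particular training algorithm.

## VII. Conclusion

Within the β-family, the divergence decides whether annealing can be organized as a tree without loss, and the admissible exponents form the interval $[-1,1/2]$. For data with a density, an exact tree also determines the form of the data distribution and the features used at each depth. These features are weighted block sums, and their resolution increases at finitely many critical temperatures.

## Appendix A: Proof of Lemma 1 (Properties of the Optimal Partition)

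**(a)** At first, allow $Y$ to range over the compact cube $[0,\infty]^n$. For a probability measure $q$ on the cube, let
$$J_t(q)=-\mathbb E\log\int e^{-td(X,y)}q(dy),$$
and let $W_q$ be the kernel (4). For a channel $W$ with output law $q_W$,
$$I(X;Y)+t\,\mathbb E\,d(X,Y)+\mathrm{KL}(q_W\|q)=J_t(q)+\mathbb E\,\mathrm{KL}\big(W(\cdot|X)\,\|\,W_q(\cdot|X)\big).$$
Hence the minimizers of (3) are the kernels $W_q$ with $q$ minimizing $J_t$. The functional $J_t$ is weakly lower semicontinuous by Fatou's lemma, and it is finite at the point mass at $\mathbb EX$. So a minimizer exists.

Differentiating $J_t$ at a minimizer toward a point mass gives (5), by monotone convergence. Conversely, (5) extends to the cube by Fatou's lemma and implies optimality by Jensen's inequality. The left side of (5) has $q$-integral one, which gives equality $q$-a.e.

Let $\bar Y=\mathbb E[X|Y]\in S$. The function $d(x,y)-\phi(x)$ is affine in $x$ where it is finite, so
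$$\mathbb E\,d(X,Y)=\mathbb E\,d(X,\bar Y)+\mathbb E\,d(\bar Y,Y).$$
Also $I(X;\bar Y)\le I(X;Y)$. Every minimizer therefore satisfies $Y=\bar Y\in S$.

**(b)** Boundary codevectors do not contribute to $Z$ on $S^\circ$. For $\beta\le1$, they have infinite divergence from the points of $S^\circ$. For $\beta>1$ there are none, since each conditional law of $X$ is equivalent to $P$ and so has its mean in $S^\circ$.

This gives the Laplace representation, and hence analyticity on $S^\circ$. Strict convexity of $-\log$ determines $Z$ $P$-a.e., and (A2) then determines it on $S^\circ$. Since $P(S^\circ)>0$, we have $m_t\ne0$.

Let $t_j\to t$, and let $q$ be a weak subsequential limit of corresponding minimizers. The function $t\mapsto\min J_t$ is finite and concave by (3), hence continuous. By Fatou's lemma, $q$ minimizes $J_t$. Uniqueness now gives $Z_{t_j}(x)\to Z_t(x)$ for $x\in S^\circ$.

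**(c)** Let $\bar X$ be the conditional mean of $X$ on a partition with $K$ cells. Using $\bar X$ as a competitor in (3) gives
$$\mathbb E\,d(X,Y_t)\le t^{-1}\log K+\mathbb E\phi(X)-\mathbb E\phi(\bar X).$$
Along a generating sequence of finite partitions, the last difference tends to zero, by martingale convergence and Fatou's lemma. Thus $\mathbb E\,d(X,Y_t)\to0$. The claim follows because $d(x,\cdot)$ is bounded away from zero outside each neighborhood of $x$. ∎

## Appendix B: Proof of Lemma 2 (Infinite Divisibility of the Increments)

**(a)** Let $M(y,dy')$ be the law of $Y_t$ given $Y_s=y$. By the Markov property, for almost every $y$,
$$\frac{E_s(x,y)}{Z_s(x)}=\frac{1}{Z_t(x)}\int E_t(x,y')\,M(y,dy')\qquad\text{for $P$-a.e. }x.$$
Fix such a $y$ in $S^\circ$. On $S^\circ$, the integral is a Laplace transform bounded by $e^{t\phi(x)}$. Both sides are analytic there, so they agree on $S^\circ$ by (A2).

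By (1), $k_{s,t}$ is then a Laplace transform. Uniqueness of Laplace transforms gives $m_t=m_s*m_{s,t}$, and $m_{r,t}=m_{r,s}*m_{s,t}$ for $r<s<t$.

**(b)** Let $\tilde m_{s,t}$ be the normalized tilted measure. By Lemma 1(b),
$$\int\cosh(h_i/2)\,\tilde m_{s,t}(dh)=\frac{k_{s,t}(\mathbf 1+\mathbf e_i/2)+k_{s,t}(\mathbf 1-\mathbf e_i/2)}{2k_{s,t}(\mathbf 1)}\longrightarrow1$$
as $t-s\to0$, uniformly on compact subintervals of $J$. Subdividing $[s,t]$ thus expresses $\tilde m_{s,t}$ as the law of the row sums of a null array. By Khintchine's theorem [19, Thm. 9.3], it is infinitely divisible.

The Lévy–Khintchine formula for exponential moments [19, Thm. 25.17] gives (7) with an additional term $\Sigma_{ij}$, the Gaussian covariance. Additivity of $\Pi$ follows from uniqueness of the Lévy triplet.

Since $Z_t\le e^{t\phi}$ and $\log Z_s$ is convex,
$$\log k_{s,t}(\mathbf 1+\lambda\mathbf e_i)\le t\varphi(1+\lambda)+C(1+\lambda),\qquad\lambda\ge0.$$
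If $\Pi_{s,t}$ charged $\{h_i<0\}$, the left side would grow exponentially. Hence $\Pi_{s,t}$ is carried by $[0,\infty)^n$. For $\beta\le1$ the right side is $o(\lambda^2)$, so $\Sigma=0$.

For $\beta>1$, the measure $m_s*m_{s,t}$ is carried by $(-\infty,0)^n$. Each marginal of $\tilde m_{s,t}$ is therefore bounded above. Such an infinitely divisible law has neither a Gaussian part nor positive jumps [19, Thm. 24.7]. Thus $\Sigma=0$ and $\Pi_{s,t}=0$.

**(c)** The first claim follows from the Lévy–Khintchine formula with $\Sigma=0$. For the second, let $h\ne0$. The jumps in a small ball around $h$ form a compound Poisson factor of $\tilde m_{s,t}$. Adding $h$ maps the support of this factor into itself, and convolution preserves that property. ∎

## Appendix C: Proof of Theorem 3 (Behavior at Low Temperatures)

*Step 1: $V_t=\mathbb R^n$ for large $t$.* Otherwise, some $\xi\ne0$ is orthogonal to every $V_t$. Fix $s>t_0$. By Lemma 2(c), $\langle\xi,h\rangle$ equals a constant $c_t$ on $\operatorname{supp}m_{s,t}$.

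Given $X=x\in S^\circ$, the vector $-t\nabla\phi(Y_t)$ has law $e^{-\langle v,x\rangle}m_t(dv)/Z_t(x)$. This is the convolution of the corresponding normalized tilts of $m_s$ and $m_{s,t}$. Conditionally on $X\in S^\circ$, it follows that
$$\langle\xi,\nabla\phi(Y_t)\rangle+c_t/t\ \overset{\mathrm{law}}{=}\ (s/t)\,\langle\xi,\nabla\phi(Y_s)\rangle,$$
which tends to zero in probability. By Lemma 1(c), $\langle\xi,\nabla\phi(X)\rangle$ is a.s. constant on $\{X\in S^\circ\}$. This contradicts (A2).

In particular, Lemma 2(b) rules out $\beta>1$.

*Step 2: propagation of equality.* Choose a basis $h^1,\dots,h^k$ of $V_t$ from the supports of the $\Pi_{s,t}$. These vectors are nonnegative. Consider
$$F(z)=(G_t-H_t)\Big(v+\sum_j z_jh^j\Big),\qquad \operatorname{Re}z_j>0.$$
This function is holomorphic and bounded. Indeed, the $H_t$ term has modulus at most $H_t(v)$, and the formulas for $g_t$ with $\beta\le1$ show that it is bounded on each half-plane $\{\operatorname{Re}\zeta\ge v_i\}$.

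By Lemma 2(c) and (6), $F$ vanishes on $\{1,2,\dots\}^k$. The positive integers violate the Blaschke condition for the right half-plane. Applying this in one variable at a time gives $F\equiv0$. Real analyticity extends the equality $H_t=G_t$ to the convex set $(v+V_t)\cap D$.

*Step 3: identification.* For large $t$, the Laplace transform of $P/Z_t$ equals $G_t$ on $D$. If $\beta=1$, this places $P$ on the lattice $t^{-1}\mathbb Z^n$, contradicting (A2). Hence $\beta<1$ and $P/Z_t=\nu_t$. ∎

## Appendix D: Proof of Lemma 4 (Ratios of Tweedie Densities)

We use standard properties of completely monotone (CM) functions [20, Sec. XIII.4]. They are the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products, finite pointwise limits, and the substitution $x\mapsto x^a$ for $0<a\le1$. For $0<p<p'$ and $\gamma>0$, the function
$$\Big(\frac{1+px}{1+p'x}\Big)^\gamma=\Big(\frac p{p'}\Big)^\gamma\exp\Big(\gamma\int_0^\infty e^{-hx}\,\frac{e^{-h/p'}-e^{-h/p}}{h}\,dh\Big) \tag{8}$$
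is CM. For $\alpha\ne0$, put $c_t=\kappa t^{1-\alpha}/|\alpha|$, which increases with $t$.

*Case $\beta=0$.* Here $f_{\kappa,t}(x)\propto x^{\kappa t-1}$. So $r(x)\propto x^{-\kappa(t-s)}$, which is CM.

*Case $-1\le\beta<0$.* Here $0<\alpha\le1/2$. Let $f$ be the positive stable density with Laplace transform $e^{-v^\alpha}$. Then
$$r(x)\propto \frac{f(c_s^{-1/\alpha}x)}{f(c_t^{-1/\alpha}x)}.$$
Bosch and Simon [14] proved that $f$ is hyperbolically completely monotone for $\alpha\le1/2$. That is, $f$ is a pointwise limit of functions $Cx^{b-1}\prod_j(1+p_jx)^{-\gamma_j}$ with positive parameters. For each such function, the corresponding ratio is a positive constant times a product of functions (8). Hence $r$ is CM.

*Case $\beta<-1$.* Here $1/2<\alpha<1$. The series for stable densities [20, Sec. XVII.6] gives, as $x\to\infty$,
$$f_{\kappa,t}(x)=C_\alpha c_t\,x^{-\alpha-1}\big(1+\gamma c_tx^{-\alpha}+O(x^{-2\alpha})\big),\qquad \gamma=-\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)}\cos\pi\alpha>0.$$
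So $r$ approaches its finite limit $c_s/c_t$ from below. A convex function cannot do this.

*Case $0<\beta<1$.* Put $a=-\alpha>0$. Expanding $g_t(v)^\kappa=\exp(c_tv^{-a})$ gives
$$\nu_{\kappa,t}(dx)=\delta_0(dx)+x^{-1}W(c_tx^a)\,dx,\qquad W(z)=\sum_{j\ge1}\frac{z^j}{j!\,\Gamma(aj)}.$$
Thus $r(0)=1$, and $r(x)=W(c_sx^a)/W(c_tx^a)$ for $x>0$.

If $\beta>1/2$, then $a>1$. As $x\downarrow0$, we have $r(x)=c_s/c_t-Cx^a+O(x^{2a})$ with $C>0$. The function starts with slope zero and then falls below its initial value, so it is not convex.

Suppose $\beta\le1/2$, so that $a\le1$. Laguerre's theorem [21, Sec. 8.6] states that if $\chi$ is a real entire function of genus at most one with only negative zeros, then $\sum_j\chi(j)z^j/j!$ has only negative zeros. It applies to
$$\frac{W(z)}{az}=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(aj+a+1)}.$$
This function has order $1/(1+a)<1$. By Hadamard's theorem, it is a multiple of $\prod_j(1+z/z_j)$ with $z_j>0$. Therefore
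$$r(x)=\frac{c_s}{c_t}\prod_j\frac{1+c_sx^a/z_j}{1+c_tx^a/z_j},\qquad x>0,$$
which is CM by (8). Its representing measure has mass $c_s/c_t$. Adding the mass $1-c_s/c_t$ at $\infty$ gives the correct value at $x=0$. ∎

## Appendix E: Proof of Theorem 6 (Refinability of Cascades)

*Step 1: coordinates.* Put $\kappa_i=w_i^\alpha$ and $\kappa_B=\sum_{i\in B}\kappa_i$. At inverse temperature $t$, represent $y\in S$ by the vector $u$ with $u_iw_i=ty_i^{\beta-1}$. Then $\mu$ corresponds to $u=t\mathbf 1$. The value $u_i=\infty$ occurs only for $\beta>0$, where $g_t(\infty)=1$. By (2),
$$\ell_t(x,u):=\frac{E_t(x,y)}{E_t(x,\mu)}=\prod_i e^{-(u_i-t)w_ix_i}\Big(\frac{g_t(t)}{g_t(u_i)}\Big)^{\kappa_i}.$$
Under $T_{t,\mu}$, sums over disjoint blocks are independent, and $X_B$ has law $e^{-tx}\nu_{\kappa_B,t}(dx)/g_t(t)^{\kappa_B}$.

For $t\in[\tau_l,\tau_{l+1}]$, define a law $P_t$ as follows. Draw $\pi_lX$ as under $T_{t,\mu}$, and then draw $X$ given $\pi_lX$ as under $P$. By Definition 2, the two prescriptions agree at each $\tau_l$. We have $P_t=P$ for $t\le\tau_1$, and $P_t=T_{t,\mu}$ for $t\ge\tau_L$.

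*Step 2: the refinement kernel.* Let $s<t$ lie in $[\tau_l,\tau_{l+1}]$, and write $N_B=N_{\kappa_B,s,t}$. Lemma 4 gives
$$\frac{dP_s}{dP_t}(x)=\prod_{B\in\mathcal B_l}\Big(\frac{g_t(t)}{g_s(s)}\Big)^{\kappa_B}e^{(t-s)x_B}\int e^{-hx_B}N_B(dh).$$
Call a coordinate *free* if it belongs to no block of $\mathcal B_l$. Set $u_i'=u_i+h_B$ for $i\in B\in\mathcal B_l$, and $u_i'=u_i+t-s$ for free $i$. Let $M_{s,t}(u,du')$ be the image under this map of the measure
$$\prod_{i\text{ free}}\Big(\frac{g_t(u_i')/g_t(t)}{g_s(u_i)/g_s(s)}\Big)^{\kappa_i}\ \prod_{B\in\mathcal B_l}\Big[\prod_{i\in B}\Big(\frac{g_t(u_i+h_B)}{g_s(u_i)}\Big)^{\kappa_i}N_B(dh_B)\Big].$$
Multiplying out gives
$$\ell_s(x,u)\,P_s(dx)=\int M_{s,t}(u,du')\,\ell_t(x,u')\,P_t(dx). \tag{9}$$

*Step 3: the kernel has mass at most one.* Taking Laplace transforms in Lemma 4(a) gives $\int g_t(z+h)^{\kappa_B}N_B(dh)=g_s(z)^{\kappa_B}$. By Hölder's inequality,
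$$\int\prod_{i\in B}g_t(u_i+h)^{\kappa_i}N_B(dh)\le\prod_{i\in B}g_s(u_i)^{\kappa_i},$$
with equality when $u$ is constant on $B$.

For a free coordinate, write
$$\log\frac{g_t(t+\lambda)}{g_t(t)}=t\,\psi(\lambda/t),\qquad \psi(\lambda)=\log\frac{g_1(1+\lambda)}{g_1(1)}.$$
Since $\psi$ is convex and $\psi(0)=0$, this expression is nonincreasing in $t$. Each free factor is therefore at most one, with equality when $u_i=s$.

Let $C_t^l$ be the set of $u$ that are constant on each block of $\mathcal B_l$ and equal to $t$ in the free coordinates. We have shown that $M_{s,t}$ always has mass at most one, and that it is a probability kernel from $C_s^l$ to $C_t^l$. Also $C_t^l\subset C_t^{l+1}$.

For $t\ge\tau_L$, the measure $\ell_t(\cdot,u)P_t$ is the probability $T_{t,y}$. Backward induction with (9) gives
$$\int\ell_t(x,u)\,P_t(dx)\le1\qquad\text{for all $t$ and $u$}. \tag{10}$$

*Step 4: $P$ is a source.* Assumption (A2) holds because $P$ is equivalent to $T_{\tau_L,\mu}$. At $t=\tau_1$, (10) gives
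$$\mathbb E\,e^{-\lambda w_iX_i}\le\big(g_t(t+\lambda)/g_t(t)\big)^{\kappa_i},\qquad\lambda>-t.$$
So $X$ has exponential moments, and tangency at $\lambda=0$ gives $\mathbb EX=\mu$. Taking $\lambda=1/\epsilon$ bounds $\mathbb P(X_i<\epsilon)$ by $O(\epsilon^t)$ if $\beta=0$, and by $O(e^{-c\epsilon^{-\alpha}})$ if $\beta<0$. This proves (A1).

*Step 5: the chain.* Enlarge the list $t_1<\dots<t_k$ so that it contains $\tau_1,\dots,\tau_L$. Start from $Y_{t_1}=\mu$, apply the kernels $M_{t_j,t_{j+1}}$, and finally draw $X$ from $T_{t_k,Y_{t_k}}$. By (9), for each $t$ in the list, the law of $X$ given the state $u$ at $t$ is $\ell_t(\cdot,u)P_t$. At $t=t_1$, this says that $X\sim P$.

Let $q$ be the law of $Y_t$, and define $Z$ by (4). Averaging the conditional laws gives $P=\big(Z/E_t(\cdot,\mu)\big)P_t$. Hence the association probabilities have the form (4), and (10) implies (5). By Lemma 1, $Y_t$ is a minimizer.

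For $u\in C_t^l$, the function $\ell_t(x,u)$ depends on $x$ only through $\pi_lx$. The same is then true of (4), which completes the proof.

*The mixtures of Theorem 5.* If $P=\int T_{\tau,y}\,q(dy)$, use singleton blocks and $P_t=T_{t,\mu}$ for $t\ge\tau$. Start the chain from $Y_\tau\sim q$. Steps 2, 3 and 5 then show that $P$ is refinable on $(\tau,\infty)$. ∎

## Appendix F: Proof of Theorem 7 (Necessity of the Cascade Structure)

Sufficiency is Theorem 6. Conversely, let $P$ be refinable on $(0,\infty)$ with $P(S^\circ)=1$. Theorem 5 gives $\beta\in[-1,1/2]$. If $\beta>0$, Theorem 3(b) would give $P$ an atom at the origin. Hence $\beta\in[-1,0]$ and $S=D=(0,\infty)^n$. Put $\mu=\mathbb EX$.

The subspace $V_t$ changes only finitely often. In Steps 1–4, fix $s<t$ in an open interval on which it equals a constant subspace $V$.

*Step 1: a martingale identity.* The measure $m_{s,t}$ is carried by a translate $\delta+V$. Since $m_t=m_s*m_{s,t}$, for $m_s$-a.e. $v^0$ Theorem 3(a) gives
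$$H_s=G_s\ \text{ on }Q=(v^0+V)\cap D,\qquad H_t=G_t\ \text{ on }Q'=(v^0+\delta+V)\cap D\ne\emptyset.$$
Fix such a $v^0$. By the inequality in (6), the full gradients also agree on these sets.

The function $H_t$ is infinite on $(v^0+\delta+V)\setminus\overline{Q'}$. Otherwise, $\log H_t$ would be finite and convex on a segment that starts in $Q'$ and passes beyond its boundary. This is impossible, because the slope of $\log G_t$ along the segment tends to infinity at that boundary.

By Tonelli's theorem,
$$H_s(v)=\int H_t(v+h)\,m_{s,t}(dh).$$
Hence $Q+h\subset\overline{Q'}$ for every $h\in\operatorname{supp}m_{s,t}$. The set $Q+h$ is relatively open, so $Q+h\subset Q'$. The last display and its gradient now show that, for $v\in Q$,
$$K_v(dh)=\frac{G_t(v+h)}{G_s(v)}\,m_{s,t}(dh)\ \text{ is a probability},\qquad \int y_t(v+h)\,K_v(dh)=y_s(v). \tag{11}$$

*Step 2: a sign constraint.* We claim that if $h\in\operatorname{supp}\Pi_{s,t}$ and $h_ih_j>0$, then
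$$\xi_i\xi_j\ge0\qquad\text{for all }\xi\in V. \tag{12}$$

Choose $t^*>t$ large enough for Theorem 3(b). For $v\in D$, the probability measure $R_v\propto e^{-\langle v,x\rangle}P/Z_s$ has density proportional to
$$e^{-\langle v,x\rangle}\,k_{s,t^*}(x)\prod_i f_{1,t^*}(x_i).$$
By (7), the logarithm of this density has nonnegative mixed partial derivatives. The density is thus multivariate totally positive of order two (MTP$_2$).

We use three facts from [22]. Marginals of an MTP$_2$ density are MTP$_2$. Increasing functions of an MTP$_2$ vector are nonnegatively correlated. The conditional expectation of an increasing function, given some of the coordinates, is increasing in those coordinates.

It follows that, for $i\ne j$,
$$\partial_i\partial_j\log H_s(v)=\operatorname{Cov}_{R_v}(X_i,X_j)\ge0.$$
The inequality is strict when $h_ih_j>0$. To see this, condition on the remaining coordinates. The two conditional means are nonnegatively correlated by the facts above. By (7), the conditional density $p$ of $(X_i,X_j)$ has a strictly positive mixed logarithmic derivative. Its covariance is therefore
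$$\int_{a>a',\,b>b'}(a-a')(b-b')\big[p(a,b)p(a',b')-p(a,b')p(a',b)\big]>0.$$

Let $\Phi=\log H_s-\log G_s$. This function is nonpositive on $D$, vanishes on $Q$, and has the same mixed partial derivatives as $\log H_s$. For $v,v'\in Q$ and $\xi=v-v'$,
$$0\ge\Phi(v\vee v')+\Phi(v\wedge v')-\Phi(v)-\Phi(v')=\int_0^1\!\!\int_0^1\sum_{i\ne j}\xi_i^+\xi_j^-\,\partial_i\partial_j\Phi\big(v\wedge v'+a\xi^++b\xi^-\big)\,da\,db.$$
Every term is nonnegative, so every term vanishes. Since $Q-Q$ contains a neighborhood of the origin in $V$, this proves (12).

*Step 3: the blocks.* Let $h\in\operatorname{supp}\Pi_{s,t}$ be nonzero, and let $B=\{i:h_i>0\}$. Apply (12) to $\xi-ch$ for all real $c$. It shows that every $\xi\in V$ is proportional to $h$ on $B$. Two such vectors $h$ are therefore proportional or have disjoint supports. So $\Pi_{s,t}$ is carried by rays $\mathbb R_+b^B$, $B\in\mathcal B$, each of positive mass, where the supports $B$ of the vectors $b^B$ are disjoint.

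Under $K_v$, we can consequently write $h=\delta+\sum_B\eta_Bb^B$ with independent, nonconstant variables $\eta_B$. They are bounded below by Step 1. We choose $\delta$ so that each has essential infimum zero.

For a coordinate $i$ outside all blocks, (11) reads $(v_i+\delta_i)/t=v_i/s$. So $v_i$ has one value for all $v\in Q$ and all choices of $v^0$. It follows that the $i$th coordinate of $Y_s$ equals $\mu_i$, and that $V=\operatorname{span}\{b^B:B\in\mathcal B\}$.

*Step 4: proportionality within a block.* Fix $B\in\mathcal B$ and write $b=b^B$. The projection of $Q$ to the coordinates in $B$ is a half-line
$$v_i=b_i(a_i+z),\qquad z>0,\qquad \min_{i\in B}a_i=0.$$
Label the coordinates so that $1\in B$ and $a_1=0$. We show that all $a_i$ vanish.

Write $v_i+h_i=b_i(a_i'+z+\eta)$, where $\eta=\eta_B$ and $a_i'\ge0$. Set
$$U_i=\Big(\frac{a_i'+z+\eta}{t}\Big)^{\alpha-1},\qquad \bar U_i(z)=\Big(\frac{a_i+z}{s}\Big)^{\alpha-1}.$$
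Under $K_v$, the law of $\eta$ has density proportional to $\prod_{i\in B}g_t\big(b_i(a_i'+z+\eta)\big)$ with respect to a fixed measure. Denote its expectation by $\mathbb E_z$. Then (11) says that $\mathbb E_zU_i=\bar U_i(z)$. Since $\bar U_1(z)\to\infty$ as $z\downarrow0$, we must have $a_1'=0$.

Suppose that $a_j>0$. For $z$ bounded away from zero, the $U_i$ and their derivatives are bounded. We may therefore differentiate, obtaining
$$-\frac{d\bar U_j}{dz}=\mathbb E_z[-\partial_zU_j]+\sum_{i\in B}b_i^\alpha\operatorname{Cov}_z(U_i,U_j).$$
All terms on the right are nonnegative, because each $U_i$ decreases in $z+\eta$. The left side stays bounded as $z\downarrow0$. Hence $\operatorname{Cov}_z(U_1,U_j)$ stays bounded, and
$$\frac{\mathbb E_z[U_1U_j]}{\bar U_1(z)}\longrightarrow(a_j/s)^{\alpha-1}.$$

On the other hand, weight the law of $\eta$ by $U_1/\bar U_1(z)$. The event $\{\eta\ge\epsilon\}$ then has probability at most $(\epsilon/t)^{\alpha-1}/\bar U_1(z)$, which tends to zero. So the same ratio tends to $(a_j'/t)^{\alpha-1}$, read as $\infty$ if $a_j'=0$. We conclude that $a_j'/t=a_j/s=:c>0$.

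Consequently $U_j=F(U_1)$ and $\bar U_j=F(\bar U_1)$ for the same function
$$F(y)=\big(c+y^{1/(\alpha-1)}\big)^{\alpha-1}.$$
Its derivative $(1+cy^{1/(1-\alpha)})^{\alpha-2}$ is strictly decreasing. Since $U_1$ is not constant, Jensen's inequality gives $\mathbb E_zU_j<\bar U_j(z)$. This contradicts (11).

Thus $v^0$ is proportional to $b$ on $B$, and $Y_s$ is a.s. proportional to $b^{\alpha-1}$ on $B$. Taking expectations shows that $b$ is proportional to $w$ on $B$. Together with Step 3, this gives
$$V=\operatorname{span}\{w\mathbf 1_B:B\in\mathcal B\},\qquad m_s\text{ is carried by }sw+V. \tag{13}$$

*Step 5: the resolution sequence.* Let $(\tau_l,\tau_{l+1})$, $l=0,\dots,L$, be the maximal open intervals on which $V_t$ is constant, with $\tau_0=0$ and $\tau_{L+1}=\infty$. Let $\mathcal B_l$ be the corresponding families in (13). The subspaces increase, so each block of $\mathcal B_{l-1}$ is a union of blocks of $\mathcal B_l$. By Theorem 3(b), $\mathcal B_L$ consists of all singletons.

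Suppose that $\mathcal B_0$ contains a block $B$. For $t<\tau_1$, the natural coordinate of $Y_t$ equals $uw$ on $B$, for a random scalar $u>0$. Theorem 3(a) gives
$$\mathbb E[e^{-X_B}\mid Y_t]=\big(g_t(u+1)/g_t(u)\big)^{\kappa_B},\qquad\kappa_B=\sum_{i\in B}w_i^\alpha.$$
If $\alpha>0$, this is at least $\exp(-\kappa_Bt^{1-\alpha}/\alpha)$. If $\alpha=0$, it equals $(1+1/u)^{-\kappa_Bt}$. In that case $\mathbb EY_t=\mu$ gives $\mathbb E[1/u]=1/t$, so its mean is at least $(1+1/t)^{-\kappa_Bt}$ by Jensen's inequality.

Letting $t\downarrow0$ yields $\mathbb Ee^{-X_B}=1$ in both cases. This contradicts $X_B>0$. Hence $\mathcal B_0$ is empty, and we have a resolution sequence.

*Step 6: identification of $P$.* For $t\in(\tau_l,\tau_{l+1})$, put $\rho_t(x)=E_t(x,\mu)/Z_t(x)$. By (13), this is a function of $\pi_lx$. By Theorem 3(a), $H_t=G_t$ on $(tw+V_t)\cap D$. So the $\pi_l$-marginals of $\rho_tP$ and $T_{t,\mu}$ have the same Laplace transform.

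Let $p^l$ and $p_t^l$ be the densities of $\pi_lX$ under $P$ and $T_{t,\mu}$, with $p^0=p_t^0=1$. They exist and are positive by Theorem 3(b). We have shown that
$$\rho_t(x)=\frac{p_t^l(\pi_lx)}{p^l(\pi_lx)}\qquad\text{a.e.}$$
Both $\rho_t$ and $p_t^l$ are continuous in $t$, the former by Lemma 1(b). Let $t$ approach $\tau_l$ from both sides along rational values. This gives
$$\frac{p^l(\pi_lx)}{p^{l-1}(\pi_{l-1}x)}=\frac{p_{\tau_l}^l(\pi_lx)}{p_{\tau_l}^{l-1}(\pi_{l-1}x)}\qquad\text{a.e.},\quad l=1,\dots,L.$$
The conditional law of $\pi_lX$ given $\pi_{l-1}X$ is therefore the same under $P$ as under $T_{\tau_l,\mu}$. By Definition 2, $P$ is a cascade. ∎
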